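# A short proof of global convergence of a smoothing SQP method for nonlinear programs with stability constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Tong, Qi, Wu and Wu gave a global convergence theorem for a smoothing SQP method for nonlinear programs with an eigenvalue or norm stability constraint. We give a short, self-contained proof for all four of their stability functions under their assumptions: the Hessian approximations are bounded and uniformly positive definite, and the penalty parameters are eventually constant. If the iterates have an accumulation point, then the smoothing parameter tends to zero. Every accumulation point of the iterates at which this parameter is reduced is a generalized stationary point. The proof rests on two convexity inequalities, one for the penalty and one for the smoothing. An example shows that the smoothed Hopf bifurcation constraint need not be gradient consistent at infeasible points.

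**Keywords** Stability constraint · Smoothing SQP method · Gradient consistency · Global convergence

## 1 Introduction

This paper concerns the problem

$$
\begin{aligned}
\min\ & f(z)\\
\text{s.t. }\ & h(z)=0,\quad g(z)\le 0,\quad \phi(z)\ge\delta ,
\end{aligned}\tag{1.1}
$$

where $z=(x,u)\in R^{n+m}$ collects the state and the control, and $\delta>0$. The functions $f$, $h=(h_1,\dots,h_n)^T$ and $g=(g_1,\dots,g_l)^T$ are continuously differentiable, and $\phi$ is one of the four nonsmooth scalar functions listed in Sect. 2. Following [11], we call (1.1) a *nonlinear program with stability constraints* (NPSC). It models optimal power flow when the operating point must withstand small disturbances.

Tong, Qi, Wu and Wu [11] proposed a smoothing SQP algorithm for (1.1). Their main result is its global convergence [11, Theorem 5.1], and its proof has three components:

- a descent estimate, obtained from directional derivatives by a six-case analysis of the inequality constraints;
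- a convergence theorem for smooth SQP, quoted from Jiang and Ralph [8];
- a limit property of the smoothed gradients, derived from the calculus of spectral functions.

The last property is stated at a fixed point, whereas the theorem needs it along a moving sequence.

The closest later result known to us is that of Xu, Ye and Zhang [13, Theorem 3.1], for an $\ell_\infty$ penalty variant. They also obtain descent from directional derivatives, treated over active index sets. They assume both bounded iterates and gradient consistency of the smoothing. Burke and Hoheisel [3] established gradient consistency for a class of convex composite functions by epi-convergence and Attouch's theorem. Recently, Xu, Pong and Zhang [12] analyzed a different smoothing method for a convex composite inequality over a compact set. These results do not contain the theorem of [11]. There the iterates need not be bounded, and one of the four stability functions has a smoothing that is not gradient consistent everywhere (Sect. 6).

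We prove the theorem of [11], under its own assumptions (A1) and (A2), with none of the three components above.

- Convexity of the penalty gives the descent estimate for finite steps, without cases.
- If the smoothing parameter stopped decreasing, the iterates would trace a path of finite length, and the line search would reject steps that it must accept. No convergence theorem for SQP is needed, nor any bound on the search directions.
- The tangent inequality of a convex function survives passage to the limit. This identifies the limiting gradients without differentiating an eigenvalue.

The tools are classical. Descent of the $\ell_1$ merit function is due to Han [7], and its treatment through a convex model follows Burke [2]. Examining the last rejected trial step is the textbook analysis of Armijo's rule [1]. The finite-length argument is familiar from trust-region theory [9]. Lemma 2.2 is a direct form of a known limit principle for subgradients; see [10, Theorem 24.5], [3] and [12, Proposition 2.2]. Our contribution is to combine these tools into a short complete proof, and to observe that feasibility removes the obstruction in the Hopf constraint. Apart from the KKT conditions of a quadratic program, we use only elementary calculus and convexity.

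Section 2 treats the stability functions and their smoothing, and Sect. 3 defines stationarity. Section 4 states the algorithm and its descent property. The theorem is proved in Sect. 5. Section 6 contains the example, and Sect. 7 concludes.

## 2 Stability constraints and their smoothing

### 2.1 Stability functions

Let $\dot x=F(x,u)$ be a dynamic system with $F$ twice continuously differentiable. Let $J(z)$ be the Jacobian of $F$ with respect to $x$, and let $C=(J-\nu I)^{-1}(J+\nu I)$ be its Cayley transform for a fixed shift $\nu$. Write $\|X\|_1=\max_j\sum_i|X_{ij}|$. The stability functions of [11] are

$$
\begin{aligned}
\phi_1^{I}&=-\lambda_{\max}(J+J^T), &\qquad \phi_1^{II}&=1-\|C\|_1,\\
\phi_2&=-\lambda_{\max}(-J^TJ), & \phi_3&=1+\max\{-\|C\|_1,\,-\|C^{-1}\|_1\}.
\end{aligned}\tag{2.1}
$$

The first two express static stability. The third and fourth are used to avoid saddle-node and Hopf bifurcations, respectively.

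As in [11], the chosen function $\phi$ is taken to be defined on the whole space, so any inverses in its formula exist (see also Remark 5.1). Its matrix arguments are then $C^1$ functions of $z$.

For a locally Lipschitz function $\psi$, the Clarke generalized gradient [6] is

$$
\partial\psi(z)=\Big\{v\ \Big|\ v^Te\le\limsup_{z'\to z,\ t\downarrow0}\frac{\psi(z'+te)-\psi(z')}{t}\ \text{ for all } e\Big\}.
$$

It satisfies $\partial(-\psi)=-\partial\psi$.

### 2.2 Smoothing functions of the maximal eigenvalue and the 1-norm

For $\epsilon>0$ and $a\in R^N$, put $S_\epsilon(a)=\epsilon\ln\sum_ie^{a_i/\epsilon}$. The smoothing of [11] replaces every maximum by $S_\epsilon$. Thus $|y|$, $\lambda_{\max}(X)$ for symmetric $X$ (see [5]), and $\|X\|_1$ become

$$
\chi_\epsilon(y)=S_\epsilon(y,-y),\qquad
L_\epsilon(X)=\epsilon\ln\operatorname{tr}e^{X/\epsilon},\qquad
N_\epsilon(X)=S_\epsilon\Big(\big(\textstyle\sum_i\chi_\epsilon(X_{ij})\big)_{j=1}^n\Big).
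$$

Here $N_\epsilon$ writes out the two-stage smoothing that [11] describes in words.

**Lemma 2.1** *Let $(\theta,\theta_\epsilon)$ be $(|\cdot|,\chi_\epsilon)$, $(\lambda_{\max},L_\epsilon)$ or $(\|\cdot\|_1,N_\epsilon)$. Then $\theta_\epsilon$ is convex and $C^1$, and $|\theta_\epsilon-\theta|\le\kappa\epsilon$ for a constant $\kappa$.*

*Proof* The function $S_\epsilon$ is smooth, nondecreasing in each argument, and convex by Hölder's inequality. Moreover,

$$
0\le S_\epsilon(a)-\max_ia_i\le\epsilon\ln N.\tag{2.2}
$$

This gives all the claims for $\chi_\epsilon$ and $N_\epsilon$, and the error bound for $L_\epsilon$. The function $L_\epsilon$ is smooth because the matrix exponential is.

Its convexity follows from Peierls' argument (see [4]). For orthogonal $U$, Jensen's inequality in an eigenbasis of $X$ gives $e^{(U^TXU)_{ii}/\epsilon}\le(U^Te^{X/\epsilon}U)_{ii}$, with equality when $U$ diagonalizes $X$. Summing over $i$ shows that $L_\epsilon(X)=\max_US_\epsilon(\operatorname{diag}(U^TXU))$, a maximum of convex functions. □

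**Lemma 2.2** *Let $(\theta,\theta_\epsilon)$ be as in Lemma 2.1, and let $A$ be a $C^1$ map into the domain of $\theta$. Put $\psi=\theta\circ A$ and $\psi_\epsilon=\theta_\epsilon\circ A$. If $z^k\to z^*$ and $\epsilon_k\downarrow0$, then $\psi_{\epsilon_k}(z^k)\to\psi(z^*)$, and $\{\nabla\psi_{\epsilon_k}(z^k)\}$ is bounded with all its accumulation points in $\partial\psi(z^*)$.*

*Proof* The values converge by the error bound. Put $X_k=A(z^k)$ and $Y_k=\nabla\theta_{\epsilon_k}(X_k)$. Convexity and the error bound give

$$
\langle Y_k,H\rangle\le\theta(X_k+H)-\theta(X_k)+2\kappa\epsilon_k\qquad\text{for all }H.\tag{2.3}
$$

Since $\theta$ is Lipschitz, taking unit vectors $H$ shows that $\{Y_k\}$ is bounded. Hence so are the gradients $\nabla\psi_{\epsilon_k}(z^k)=A'(z^k)^TY_k$. Each accumulation point of these gradients has the form $v=A'(z^*)^TY$, with $Y$ an accumulation point of $\{Y_k\}$.

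Take $H=A(z^*+te)-A(z^*)$ in (2.3) and pass to the limit:

$$
\langle Y,\,A(z^*+te)-A(z^*)\rangle\le\psi(z^*+te)-\psi(z^*).
$$

Dividing by $t$ and letting $t\downarrow0$ gives $v\in\partial\psi(z^*)$. □

### 2.3 Smoothing of the stability constraints

Let $\phi_\epsilon$ be obtained from (2.1) by replacing $\lambda_{\max}$, $\|\cdot\|_1$ and $\max$ with $L_\epsilon$, $N_\epsilon$ and $S_\epsilon$. It is a $C^1$ function.

**Proposition 2.1** *Let $\phi$ be any function in (2.1), and let $z^k\to z^*$ and $\epsilon_k\downarrow0$.*

(i) *We have $\phi_{\epsilon_k}(z^k)\to\phi(z^*)$, and $\{\nabla\phi_{\epsilon_k}(z^k)\}$ is bounded.*

(ii) *If $\phi(z^*)>0$, then every accumulation point of $\{\nabla\phi_{\epsilon_k}(z^k)\}$ lies in $\partial\phi(z^*)$.*

*Proof* For $\phi_1^I$, $\phi_1^{II}$ and $\phi_2$, this is Lemma 2.2 up to a sign and an additive constant.

For $\phi_3$, put $\psi^\pm=\|C^{\pm1}\|_1$ and $\psi^\pm_\epsilon=N_\epsilon(C^{\pm1})$. Then $\phi_\epsilon=1+S_\epsilon(-\psi_\epsilon^+,-\psi_\epsilon^-)$, and

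$$
-\nabla\phi_\epsilon=p_\epsilon\nabla\psi_\epsilon^++(1-p_\epsilon)\nabla\psi_\epsilon^-,\qquad
p_\epsilon=\frac1{1+e^{(\psi_\epsilon^+-\psi_\epsilon^-)/\epsilon}}\in(0,1).\tag{2.4}
$$

So (i) follows from Lemma 2.2 and (2.2).

If $\phi(z^*)>0$, then one of $\psi^\pm(z^*)$ is less than 1. The other exceeds 1, because $\|C\|_1\|C^{-1}\|_1\ge1$. By symmetry, suppose that $\psi^+(z^*)<\psi^-(z^*)$. Then $\phi=1-\psi^+$ near $z^*$ and $p_{\epsilon_k}(z^k)\to1$. Now (ii) follows from (2.4) and Lemma 2.2. □

## 3 Optimality conditions of NPSC problems

Introduce a slack variable $y\in R$ and write $w=(z,y)$. Problem (1.1) becomes

$$
\min f(z)\quad\text{s.t.}\quad h(z)=0,\quad g(z)\le0,\quad \Phi(w):=-\phi(z)+|y|+\delta=0.\tag{3.1}
$$

**Definition 3.1** A point $w^*=(z^*,y^*)$ is a *generalized stationary point* of (3.1) if there are multipliers $\lambda_g,\lambda_h,\lambda_\Phi$ and elements $v\in\partial\phi(z^*)$ and $\alpha\in\partial|y^*|$ such that

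$$
\nabla f(z^*)+g'(z^*)^T\lambda_g+h'(z^*)^T\lambda_h-\lambda_\Phi v=0,\qquad \lambda_\Phi\alpha=0,\tag{3.2}
$$

$$
h(z^*)=0,\qquad \Phi(w^*)=0,\qquad 0\le\lambda_g\perp-g(z^*)\ge0.\tag{3.3}
$$

Definition 3.1 of [11] uses the multiplier $-\lambda_\Phi$ and asks only that $\alpha\in[-1,1]$. It is therefore implied by the definition above.

For the smoothed problem, we collect the constraints in one $C^1$ map,

$$
c_\epsilon(w)=\big(g(z),\ h(z),\ -\phi_\epsilon(z)+\chi_\epsilon(y)+\delta\big)\in R^{l+n+1}.
$$

The three blocks of a vector in $R^{l+n+1}$ carry the subscripts $g$, $h$ and $\Phi$. We also regard $f$ as a function of $w$.

## 4 The smoothing SQP algorithm

At iteration $k$, write $c^k=c_{\epsilon_k}(w^k)$ and $G_k=c_{\epsilon_k}'(w^k)$. The subproblem of [11] is

$$
\begin{aligned}
\min_{d,\ \xi\ge0}\ &\nabla f(w^k)^Td+\tfrac12d^TW_kd+r_{k-1}\textstyle\sum_i\xi_i\\
\text{s.t. }\ &(c^k+G_kd)_g\le\xi,\quad (c^k+G_kd)_h=0,\quad (c^k+G_kd)_\Phi=0.
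\end{aligned}\tag{4.1}
$$

Let $(d^k,\xi^k)$ be a solution with multiplier $\lambda^k=(\lambda_g^k,\lambda_h^k,\lambda_\Phi^k)$, and put $b^k=c^k+G_kd^k$. After eliminating the multiplier of $\xi\ge0$, the KKT conditions are

$$
\nabla f(w^k)+W_kd^k+G_k^T\lambda^k=0,\tag{4.2}
$$

$$
b_h^k=0,\quad b^k_\Phi=0,\quad 0\le\lambda_g^k\perp\xi^k-b_g^k\ge0,\quad 0\le\xi^k\perp r_{k-1}\mathbf 1-\lambda_g^k\ge0.\tag{4.3}
$$

**Algorithm 4.1** ([11])

*Step 0.* Choose $w^0$, positive numbers $\epsilon_0,r_{-1},\delta_1,\delta_2$, and $\beta,\sigma,\tau\in(0,1)$. Set $k=0$.

*Step 1 (Search direction).* Choose a symmetric positive definite $W_k$, and solve (4.1) for $(d^k,\xi^k,\lambda^k)$. Put $q_k=(d^k)^TW_kd^k$.

*Step 2 (Termination check).* Stop if a prescribed test is met.

*Step 3 (Penalty update).* Set

$$
\tilde r_k=\begin{cases}r_{k-1},&\text{if }\|\lambda^k\|_\infty\le r_{k-1},\\ \|\lambda^k\|_\infty+\delta_1,&\text{otherwise,}\end{cases}
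\qquad
r_k=\begin{cases}\tilde r_k,&\text{if }\xi^k=0,\\ \tilde r_k+\delta_2,&\text{otherwise.}\end{cases}
$$

Define the merit function $\Theta_k=f+P_k\circ c_{\epsilon_k}$, where

$$
P_k(b)=r_{k-1}\sum_i\max\{(b_g)_i,0\}+\tilde r_k\big(\|b_h\|_1+|b_\Phi|\big).
$$

*Step 4 (Line search).* Let $t_k$ be the first $t$ among $1,\tau,\tau^2,\dots$ such that

$$
\Theta_k(w^k+td^k)-\Theta_k(w^k)\le-\sigma tq_k.\tag{4.4}
$$

*Step 5 (Update).* Set $w^{k+1}=w^k+t_kd^k$. Set $\epsilon_{k+1}=\beta\epsilon_k$ if $\|d^k\|\le\epsilon_k$, and $\epsilon_{k+1}=\epsilon_k$ otherwise. Increase $k$ by one and return to Step 1.

*Remark 4.1* The penalty rule in [11] prints two different index ranges for the maximum of the multipliers. We read both as ranging over all multipliers, as the descent estimate of [11] requires. Omitting the multiplier of $\xi\ge0$ changes nothing, since its entries lie in $[0,r_{k-1}]$.

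Denote the linearization error by

$$
R_k(w,s)=|f(w+s)-f(w)-\nabla f(w)^Ts|+\tilde r_k\|c_{\epsilon_k}(w+s)-c_{\epsilon_k}(w)-c_{\epsilon_k}'(w)s\|_1 .
$$

**Proposition 4.1** *For every $t\in[0,1]$,*

$$
\Theta_k(w^k+td^k)-\Theta_k(w^k)\le-tq_k+R_k(w^k,td^k).\tag{4.5}
$$

*Proof* We drop the index $k$, except on the penalty parameters. Since $0\le\lambda_g\le r_{k-1}\mathbf 1$ and $\|\lambda\|_\infty\le\tilde r_k$, we have $P(c)\ge\lambda^Tc$. By (4.3),

$$
P(b)\le r_{k-1}\textstyle\sum_i\xi_i=\lambda_g^T\xi=\lambda^Tb.
$$

Convexity of $P$, these two inequalities and (4.2) give

$$
P(c+tGd)-P(c)\le t\big(P(b)-P(c)\big)\le t\lambda^TGd=-t\nabla f(w)^Td-tq.
$$

Since $P$ is $\tilde r_k$-Lipschitz in the 1-norm, (4.5) follows. □

In particular, Step 4 terminates. If $d^k\ne0$, then $q_k>0$ and $R_k(w^k,td^k)=o(t)$. If $d^k=0$, then $t=1$ is accepted.

## 5 Global convergence

As in [11], we consider an infinite run of the algorithm under the following assumptions.

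**(A1)** There are constants $0<\mu_1\le\mu_2$ such that $\mu_1\|d\|^2\le d^TW_kd\le\mu_2\|d\|^2$ for all $k$ and $d$.

**(A2)** There is a constant $r_*$ such that $r_k=r_*$ for all large $k$.

Since $r_{k-1}\le\tilde r_k\le r_k$, assumption (A2) and Step 3 give

$$
\tilde r_k=r_*,\qquad\xi^k=0,\qquad\|\lambda^k\|_\infty\le r_*\qquad\text{for all large }k.\tag{5.1}
$$

Thus (A2) is equivalent to its form in [11], which asks that all the penalty weights be eventually constant.

**Theorem 5.1** ([11, Theorem 5.1]) *Let $\phi$ be any function in (2.1). Suppose that Algorithm 4.1 generates infinite sequences $\{w^k\}$ and $\{\epsilon_k\}$, and that (A1) and (A2) hold. Put $K=\{k\mid\|d^k\|\le\epsilon_k\}$.*

(i) *If $\{w^k\}$ has an accumulation point, then $\epsilon_k\to0$.*

(ii) *Every accumulation point of $\{w^k\}_{k\in K}$ is a generalized stationary point of (3.1).*

*Proof* (i) By Step 5, it suffices to show that $K$ is infinite. Suppose that it is finite. Then, for all large $k$, we have $\epsilon_k=\epsilon$ and $\|d^k\|>\epsilon$ with a fixed $\epsilon>0$. By (A2) and (5.1), the functions $\Theta_k=\Theta$ and $R_k=R$ are also fixed. By (A1), $q_k\ge\mu_1\epsilon\|d^k\|$, so (4.4) gives

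$$
\sigma\mu_1\epsilon\,\|w^{k+1}-w^k\|\le\Theta(w^k)-\Theta(w^{k+1}).
$$

Let $\bar w$ be an accumulation point of $\{w^k\}$. The values $\Theta(w^k)$ eventually decrease and accumulate at $\Theta(\bar w)$, so they are bounded below. Summation gives $\sum_k\|w^{k+1}-w^k\|<\infty$. Hence $w^k\to\bar w$ and $t_k\le\|w^{k+1}-w^k\|/\epsilon\to0$.

For large $k$, the value $t=t_k/\tau$ was therefore tried and rejected in Step 4. The rejected step $s^k=td^k=(w^{k+1}-w^k)/\tau$ is nonzero and tends to zero. Comparing the failure of (4.4) with (4.5), we obtain

$$
R(w^k,s^k)>(1-\sigma)tq_k\ge(1-\sigma)\mu_1\epsilon\,\|s^k\|.
$$

But $f$ and $c_\epsilon$ are $C^1$, $w^k\to\bar w$ and $s^k\to0$, so the mean value theorem gives $R(w^k,s^k)=o(\|s^k\|)$. This is a contradiction.

(ii) Let $w^k\to w^*=(z^*,y^*)$ along a subsequence of $K$. Along it, $\|d^k\|\le\epsilon_k\to0$ by (i), and $W_kd^k\to0$ by (A1). By (5.1), Proposition 2.1(i) and Lemma 2.2 applied to $|y|$, we may pass to a further subsequence on which

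$$
\lambda^k\to\lambda,\qquad\nabla\phi_{\epsilon_k}(z^k)\to v,\qquad\chi_{\epsilon_k}'(y^k)\to\alpha\in\partial|y^*|.
$$

Then $G_k$ converges, so $b^k=c^k+G_kd^k\to(g(z^*),h(z^*),\Phi(w^*))$. Since $\xi^k=0$ for large $k$, the limit of (4.3) gives (3.3). The limit of (4.2) is (3.2).

Finally, $\Phi(w^*)=0$ means that $\phi(z^*)=|y^*|+\delta>0$. Hence $v\in\partial\phi(z^*)$ by Proposition 2.1(ii). □

*Remark 5.1* (i) The functions $\chi_\epsilon$, $L_\epsilon$ and $N_\epsilon$ enter only through Lemma 2.1. They may be replaced by any other convex $C^1$ approximations with uniform error $O(\epsilon)$.

(ii) Suppose that the inverses in (2.1) exist only on an open set containing the iterates, and that Step 4 rejects trial points outside this set. The same proof then applies to accumulation points in the set, because the points $w^k+s^k$ eventually lie in it.

## 6 An example

For $\phi_3$, the condition $\phi(z^*)>0$ cannot simply be dropped from Proposition 2.1(ii), even for a constant sequence $z^k$. Take $n=3$, $m=1$, $\nu\ne0$ and

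$$
F(x,u)=\nu\operatorname{diag}(1+2e^{-u},\,3,\,-3)\,x,\qquad\text{so that}\qquad C=\operatorname{diag}\big(1+e^u,\,2,\,\tfrac12\big).
$$

Then $\|C\|_1\ge2=\|C^{-1}\|_1$. Hence $\phi_3\equiv-1$, and $\partial\phi_3=\{0\}$ everywhere.

For a diagonal $3\times3$ matrix $D$, we have $e^{N_\epsilon(D)/\epsilon}=8\sum_j\cosh(D_{jj}/\epsilon)$. At $u=0$, the largest diagonal entry 2 occurs twice in $C$ and once in $C^{-1}$. In the notation of (2.4), as $\epsilon\downarrow0$,

$$
p_\epsilon\to\frac13,\qquad\frac{\partial\psi^+_\epsilon}{\partial u}\to\frac12,\qquad\frac{\partial\psi_\epsilon^-}{\partial u}\to0,
\qquad\text{so}\qquad\frac{\partial\phi_\epsilon}{\partial u}\to-\frac16\ne0.
$$

Thus, with the smoothing of Sect. 2, the unrestricted gradient limit stated in [11, Proposition 2.1(iii)] fails for $\phi_3$. So does the gradient consistency hypothesis of [13]. Theorem 5.1 is unaffected, because our proof shows that the limit point is feasible before it identifies the limiting gradient.

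## 7 Conclusions

Under (A1) and (A2), the convergence theorem of [11] follows from the two convexity inequalities (2.3) and (4.5), together with a short line search argument. The proof covers all four stability functions and does not assume bounded iterates. For the Hopf constraint, gradient consistency can fail, but it holds at every feasible point, and this is all that the theorem needs.

## References

1. Bertsekas, D.P.: Nonlinear Programming, 2nd edn. Athena Scientific, Belmont (1999)
2. Burke, J.V.: Descent methods for composite nondifferentiable optimization problems. Math. Program. **33**, 260–279 (1985)
3. Burke, J.V., Hoheisel, T.: Epi-convergent smoothing with applications to convex composite functions. SIAM J. Optim. **23**, 1457–1479 (2013)
4. Carlen, E.: Trace inequalities and quantum entropy: an introductory course. Contemp. Math. **529**, 73–140 (2010)
5. Chen, X., Qi, H., Qi, L., Teo, K.L.: Smooth convex approximation to the maximum eigenvalue function. J. Glob. Optim. **30**, 253–270 (2004)
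6. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
7. Han, S.P.: A globally convergent method for nonlinear programming. J. Optim. Theory Appl. **22**, 297–309 (1977)
8. Jiang, H., Ralph, D.: Smooth SQP methods for mathematical programs with nonlinear equilibrium constraints. Manuscript, Theorem A.1, as cited in [11]
9. Powell, M.J.D.: Convergence properties of a class of minimization algorithms. In: Nonlinear Programming 2, pp. 1–27. Academic Press, New York (1975)
10. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
11. Tong, X., Qi, L., Wu, S.-Y., Wu, F.F.: A smoothing SQP method for nonlinear programs with stability constraints arising from power systems. Comput. Optim. Appl. **51**, 175–197 (2012)
12. Xu, J., Pong, T.K., Zhang, Y.: A smoothing extended sequential quadratic method for difference-of-convex optimization over a convex composite inequality constraint. arXiv:2606.13343 (2026)
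13. Xu, M., Ye, J.J., Zhang, L.: Smoothing SQP methods for solving degenerate nonsmooth constrained optimization problems with applications to bilevel programs. SIAM J. Optim. **25**, 1388–1410 (2015). Our description and numbering follow arXiv:1403.1636
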